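# Separating Decoders by Their Number of KV Caches via Relay Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-layer KV sharing saves memory by letting many layers read a few key–value (KV) caches. It separates two resources that coincide in an ordinary Transformer: depth and the number of caches. Existing lower bounds do not say whether the first can replace the second, because their multi-layer hard tasks are solved with a single cache and a few more layers. We show that it cannot. For every $c\ge1$, we give an explicit task on $N$ tokens that an ordinary $(c+1)$-layer Transformer solves with constant width and logarithmic precision. Every decoder with $c$ caches needs capacity $\Omega(N^{1/(c+1)}/c)$ on this task, where capacity is essentially depth times width times precision. The bound holds on average and allows any mixture of dense, top-$\kappa$, multi-hop and recurrent layers. It extends to chain of thought, and for fixed $c$ it is tight for this task up to a logarithmic factor. Hence the number of caches induces a strict expressivity hierarchy, even at polynomial depth. We also show that the placement of a fixed number of caches affects expressivity.

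## 1 Introduction

The KV cache is a major memory cost of long-context inference. An ordinary Transformer stores keys and values for every token in every layer. *Cross-layer sharing* lets only a few layers write a cache, while the others apply new queries to an existing one. Cross-Layer Attention (CLA) [3] shares a cache within each group of adjacent layers. YOCO [15] writes one global cache for its upper half, and HySparse [7] lets sparse layers reuse the cache of a full-attention layer. Related designs add depth by looping while keeping the number of global caches fixed [10, 16].

The evidence about what sharing costs is empirical and mixed. Some studies find little loss [3, 15], while a recent ablation reports substantial losses at matched cache size [11, Appendix B.3]. Since layers that only read add no cache memory, one may hope to recover any loss by adding more of them. *Can a decoder with fewer caches, given enough extra layers, compute what a decoder with more caches computes?*

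Known lower bounds leave this open. Chen, Peng and Wu [4] separate $L$ from $L+1$ layers, and Ye et al. [20] extend their method to hybrid models. Eitan, Yehudai and Maron [6] separate $m$ from $m+1$ retrieval hops over one shared cache. All three use function composition, which the last token can solve by a few lookups into a single cache of the raw input. Such a task cannot show the need for a second cache.

Our starting point is the simulation in [6]. There, a player who sees everything except the query broadcasts the recurrent states at the boundaries between input tables. Players with different views then complete each cache access by passing along a short partial result. That argument spends one player per retrieval hop. We rearrange it to spend one player per *cache*, so that any number of adaptive reads fits into a conversation between two players. We then prove a lower bound for the resulting chain of conversations, which we call a *relay protocol*.

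Our results are as follows.

- **Limitations of shared caches.** A decoder with $c$ caches and $T$ chain-of-thought tokens needs capacity $\Omega(N^{1/(c+1)}/(c+T))$ to evaluate $c$-level nested sums, even on random inputs (Theorem 2.5).
- **A strict hierarchy.** With one more cache, capacity $O(c\log N)$ suffices. With $c$ caches, capacity $O((c+N^{1/(c+1)})\log N)$ suffices (Theorem 3.1).
- **Placement matters.** With $c$ caches, a layer missing between the first two writes cannot be replaced by subpolynomially many later layers (Theorem 3.3).

## 2 Shared-Cache Decoders: Architectures and Expressivity Limitations

We first define a model that covers the architectures above. We then introduce the task and state the lower bound.

### 2.1 Decoder Components and Structure

We write $[n]=\{1,\dots,n\}$. A *cache* is a sequence of entries $e_1,e_2,\dots$, one per position.

**Definition 2.1.** A *scan of size $s$* consists of a string $\sigma_0\in\{0,1\}^s$ and an arbitrary map $f$ with values in $\{0,1\}^s$. Applied to a cache at position $t$, it computes $\sigma_j=f(\sigma_{j-1},e_j)$ for $j\in[t]$ and returns $\sigma_t$.

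Softmax attention is a scan that accumulates weighted values and normalizers. Top-$\kappa$ retrieval is a scan that retains the best entries seen so far.

**Definition 2.2.** In a *decoder*, each position has a state, initially its token and its index. The decoder applies a fixed sequence of steps to all positions. There are three kinds of steps.

1. A *write* creates a new cache whose entry at each position is that position's current state.
2. In a *read of size $s$*, each position chooses a scan of size $s$ as a function of its state. It applies the scan to the latest cache and appends the result to its state.
3. A *recurrent step of size $s$* computes $h_t=f(h_{t-1},\text{state at }t)\in\{0,1\}^s$ from a fixed $h_0$. Position $t$ appends $(h_{t-1},h_t)$ to its state.

No read precedes the first write. The *number of caches* is the number of writes. The *capacity* $C$ is the total size of all reads and recurrent steps.

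The output is an arbitrary function of the last position's final state. With $T$ *chain-of-thought tokens*, the output is fed back as the next token $T$ times before the answer is taken.

States only grow, so the latest cache contains all earlier ones. Position-wise computation is free, and cache entries may be arbitrarily wide.

A model with $L$ attention or recurrent layers, width $d$ and precision $p$ has capacity $O(Ldp)$. An ordinary Transformer has $L$ caches, CLA with groups of two has $L/2$, and YOCO and the hybrid blocks of [6] have one. Appendix A gives details and says which architectures are not covered.

### 2.2 Expressivity Limitations on Nested Sums

To force the use of many caches, we need intermediate results that are too numerous for later tokens to recompute.

**Definition 2.3.** Fix $c\ge1$, $B\ge2$ and a prime $q$. For $0\le\ell\le c$, let $U_\ell=[B]^{c+1-\ell}$ and $m_\ell=|U_\ell|$. An instance of *$c$-level nested summation* lists the tables
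$$x_0\in\mathbb F_q^{U_0},\qquad x_\ell\in\mathbb F_q^{U_{\ell-1}}\quad(\ell=1,\dots,c)$$
in this order, one entry per token, followed by a query $i\in[B]$. Put $y_0=x_0$ and
$$y_\ell(u)=\sum_{j\in[B]}x_\ell(u,j)\,y_{\ell-1}(u,j),\qquad u\in U_\ell .$$
The required output is $y_c(i)$.

The input length satisfies $2B^{c+1}\le N\le3B^{c+1}$. We call the positions of $x_\ell$ *segment $\ell$*, and write $x_{<\ell}=(x_0,\dots,x_{\ell-1})$. Our analysis uses the following communication model.

**Definition 2.4.** In a *relay protocol* with parameters $(C,A,T)$, an advisor who sees all tables, but not the query, announces a string $h\in\{0,1\}^A$. Records $S_1,\dots,S_c$ are then formed, starting with $S_1=x_1$.

For $\ell\ge2$, the pair $(h,x_\ell)$ selects a deterministic two-party protocol of cost at most $2Cm_{\ell-1}$. One party holds $x_{<\ell-1}$ and the other holds $S_{\ell-1}$. The record $S_\ell$ consists of $x_\ell$ and the transcript.

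Finally, $(h,i)$ selects a protocol of cost at most $2C(T+1)$ between parties holding $x_{<c}$ and $S_c$. Its transcript determines the answer.

The number of rounds in these protocols is unrestricted.

**Theorem 2.5.** *Consider a decoder with at most $c$ caches, capacity $C$ and $T$ chain-of-thought tokens. On a uniformly random instance of $c$-level nested summation, it is correct with probability at most*
$$\frac{3(c+1)}{2q}+\frac{(9c+4T)\,C}{B}.$$
*In particular, if $q\ge6(c+1)$, success probability $1/2$ requires $C=\Omega\big(N^{1/(c+1)}/(c+T)\big)$, with an absolute implied constant.*

Appendix B.1 contains the complete proof.

*Proof sketch.* **Simulation.** The advisor announces the recurrent states at the segment boundaries. The record $S_\ell$ describes segment $\ell$ at the moment cache $\ell$ is written. Until then, this segment has read only caches $1,\dots,\ell-1$. Each such read is started by the holder of $x_{<\ell-1}$ and continued by the holder of $S_{\ell-1}$.

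**Removing one cache.** Suppose a conversation between $x_{<\ell}$ and $S_\ell$ correlates with a linear form in $y_\ell$. Cauchy–Schwarz removes the first party at the price of duplicating $x_\ell$. What remains is a conversation one level down, correlated with a linear form in $y_{\ell-1}$. Its cost and the support of the form both grow by a factor of about $B$, so the step can be repeated. At the bottom, nothing has been read.

**Removing the advice.** The advisor does not know which of the $B$ queries will be asked. Its $A$ bits add at most $A/B$ to the bound. ∎

**Remark.** For their composition task, Chen et al. [4, Theorem 1.1] prove a width–precision bound of $N^{2^{-4L}}$ for $L$ layers. Ye et al. [20, Theorem 1.1] prove $N^{2^{-4L-2}}$ for $L-1$ full-attention layers, each followed by $2^{3L^2}$ recurrent layers. Both bounds weaken with every additional attention layer. The exponent in Theorem 2.5 depends only on the number of caches, and it decays as $1/(c+1)$.

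## 3 Writing Additional Caches

We now show that one more write removes the limitation, and that it matters where writes occur. In the constructions, a *softmax decoder* alternates softmax attention with position-wise maps. As in [4, 20], these maps are unrestricted.

### 3.1 The Expressive Power of One More Cache

**Theorem 3.1.** *Each of the following softmax decoders solves $c$-level nested summation on every input, with one head, constant width and precision $O(\log(Nq))$:*

1. *an ordinary Transformer with $c+1$ layers;*
2. *a decoder with $c$ caches and $c-1+2B$ layers.*

*Proof sketch.* In layer $\ell$, the token $x_\ell(v)$ attends uniformly to the terms of $y_{\ell-1}(v)$ and stores $x_\ell(v)y_{\ell-1}(v)$. The next write makes these products available to later tokens. Without the last write, the query token recomputes the $B$ products it needs, one at a time. See Appendix B.2. ∎

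Choose a prime $q$ between $6(c+1)$ and $12(c+1)$, and take $T=0$. Theorems 2.5 and 3.1 then answer our question.

**Corollary 3.2.** *For every $c\ge1$, there is a task solvable with $c+1$ caches and capacity $O(c\log N)$ whose minimum capacity $C^*$ with $c$ caches satisfies*
$$\Omega\big(N^{1/(c+1)}/c\big)\le C^*\le O\big((c+N^{1/(c+1)})\log N\big).$$

For fixed $c$, this determines $C^*$ up to a logarithmic factor. The lower bound remains superpolylogarithmic for all $c=o(\log N/\log\log N)$.

### 3.2 The Placement of Caches

A decoder has *layout* $(g_1,\dots,g_c)$ if it has no recurrent steps and its $j$-th write is followed by $g_j$ reads. CLA with groups of two has layout $(2,\dots,2)$. Writing caches in the bottom $c$ layers and sharing the last one with all higher layers gives $(1,\dots,1,g)$.

**Theorem 3.3.** *Fix $c,r\ge2$. There is a task that a softmax decoder with $c$ caches and layout $(r,1,\dots,1)$ solves with constant width and logarithmic precision, and that has the following property. Any decoder with layout $(g_1,\dots,g_c)$, $g_1<r$ and no chain of thought needs capacity $\Omega(N^{1/(c+r-1)})$ to be correct on two thirds of the inputs.*

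*Proof sketch.* Use $c-1$ levels of sums, and place each entry of $y_0$ at the end of a chain of $r$ lookups. With fewer than $r$ reads, these entries are still hidden when the second cache is written. The relay argument then applies with every cache index shifted by one. See Appendix B.3. ∎

Taking $r=2$ shows that the layout $(1,\dots,1,g)$ cannot simulate CLA with the same number of caches at subpolynomial capacity, whatever the value of $g$.

## 4 Related Work

**Shared attention memory.** Wu, Wu and Tu [19] compare sharing layouts experimentally. The closest theoretical work is [6], from which we take the broadcast of boundary states and the handover of partial attention and top-$\kappa$ results. That paper treats one cache and reduces to the pointer-jumping bound of Viola and Wigderson [17]. For one cache without recurrence, lower bounds also follow from the two-party simulations of [13, 14]. We know of no earlier separation of $c$ from $c+1$ caches, for $c\ge2$, that allows the number of reading layers to grow.

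**Lower-bound techniques.** Exploiting causality through segments of decreasing length is due to Chen et al. [4]. Removing a player by Cauchy–Schwarz comes from the analysis of inner product by Chor and Goldreich [5] and by Babai, Nisan and Szegedy [2]. Bounding the number of correct answers through the probabilities of their subsets is a standard argument [8]. Advice shared among many instances is studied in [1]. The pointer argument in Appendix B.3 is a moment form of round and party elimination [12, 17].

## 5 Conclusion

Writing a cache and reading one are different computational resources. For every fixed $c$, compensating for the loss of the $(c+1)$-st cache can require polynomial capacity, even with recurrence and multi-hop retrieval.

These results concern expressivity and do not estimate the loss on natural language. Theorem 3.3 separates some layouts with equally many caches, but we have not classified all of them.

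## A Additional Preliminaries

**Notation.** Let $\chi(z)=\exp(2\pi\sqrt{-1}\,z/q)$ for $z\in\mathbb F_q$. For a vector $\xi$, let $|\xi|$ be its number of nonzero coordinates. A *test* is a complex-valued function of modulus at most one. We use $0^0=1$.

**Rectangles.** A deterministic two-party protocol of cost $t$ has at most $2^t$ transcripts. For each transcript $\pi$, the indicator that inputs $(a,S)$ produce $\pi$ factors as $f_\pi(a)g_\pi(S)$, with both factors in $\{0,1\}$ [9, Chapter 1]. This is a pointwise identity, so it also applies when $a$ and $S$ are correlated.

**Attention and finite precision.** As in [6], attention accumulates quantized weighted values and quantized weights, and then normalizes. The precision $p\ge\log N$ includes the bits needed by these accumulators. All heads of a width-$d$ layer therefore form one read of size $O(dp)$. Rounding after each left-to-right addition, or maintaining a running maximum, is also allowed by Definition 2.1.

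**Sparse and recurrent layers.** A top-$\kappa$ scan retains the scores, positions, keys and values of its current candidates. It can also retain their original queries, since a cache entry is a whole state. Thus $m$-hop retrieval takes $m$ reads, with $O(dp)$ bits per retrieved position. Linear attention and sliding windows are recurrent steps whose size is that of their full persistent state.

**Scope.** A cache that is recomputed in each iteration of a loop counts once per iteration. Feedback architectures such as [18], whose lower layers read the top-layer states of earlier tokens, are outside Definition 2.2. Randomized decoders are covered, since their coins can be fixed by averaging.

## B Theorem proofs

### B.1 Proof of Theorem 2.5

**From decoders to relay protocols.**

**Lemma B.1.** *A decoder with at most $c$ caches, capacity $C$ and $T$ chain-of-thought tokens is simulated exactly by a relay protocol with parameters $(C,(c+1)C,T)$.*

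*Proof.* Add unused writes at the end so that there are exactly $c$. The advice $h$ lists the hidden state of every recurrent step at the end of each of the $c+1$ segments. It has at most $(c+1)C$ bits and, by causality, does not depend on the query.

We maintain the following invariant: $(h,S_\ell)$ determines the states of segment $\ell$ at the $\ell$-th write. It then also determines this segment's entries in caches $1,\dots,\ell$.

Before the first write there are only recurrent steps. Hence $h$ and $S_1=x_1$ satisfy the invariant.

Let $\ell\ge2$. Both parties know $h$ and $x_\ell$, and they simulate segment $\ell$ step by step until the $\ell$-th write. A recurrent step needs no communication, because its incoming hidden state is in $h$.

Consider a read of size $s$ at a position of segment $\ell$. It concerns one of the caches $1,\dots,\ell-1$, and both parties know the chosen scan. They proceed as follows.

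1. The holder of $x_{<\ell-1}$ knows all entries of segments $0,\dots,\ell-2$, by causality. It scans them and sends the $s$-bit state.
2. The holder of $S_{\ell-1}$ knows the entries of segment $\ell-1$, by the invariant. It continues the scan and sends the new state.
3. Both parties finish the scan within segment $\ell$, whose entries in this cache they have already computed.

Segment $\ell$ has $m_{\ell-1}$ positions, so the total cost is at most $2Cm_{\ell-1}$. The simulated states are determined by $h$, $x_\ell$ and the transcript. This proves the invariant.

The holders of $x_{<c}$ and $S_c$ together know all $c$ caches on all segments. They simulate the query position and the $T$ generated positions, one after another, in the same way. This costs at most $2C(T+1)$ bits.

The same instructions define protocols with these costs for every string $h$. They reproduce the decoder when $h$ is the true advice. ∎

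**Removing one level.** Fix a string $h$ and run the corresponding protocols on all inputs. We do not condition on $h$ being the true advice, so the tables remain independent.

For use in Appendix B.3, we allow a slightly more general first level. The variable $x_0$ may have any finite distribution independent of $x_1,\dots,x_c$, and $y_0\in\mathbb F_q^{U_0}$ may be any function of $x_0$. At every level, write
$$S_\ell=\big(x_\ell,\ \Pi_{\ell,x_\ell}(x_{<\ell})\big).$$
For $\ell\ge2$, $\Pi_{\ell,x}$ is the transcript of the protocol selected by the value $x$. For $\ell=1$, it may be any function of $x_0$. In Definition 2.4 it is empty.

Call level $\ell$ *$(\lambda,\theta)$-hiding* if, for all fixed $x,x',\eta\in\mathbb F_q^{U_{\ell-1}}$ and every test $\psi$,
$$\Big|\mathbb E_{x_{<\ell}}\big[\chi(\langle\eta,y_{\ell-1}\rangle)\,\psi(\Pi_{\ell,x},\Pi_{\ell,x'})\big]\Big|\le2^{\lambda m_\ell}\,\theta^{|\eta|}. \tag{1}$$

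**Lemma B.2.** *Suppose level $\ell$ is $(\lambda,\theta)$-hiding. Let $\Pi$ be the transcript of any protocol of cost $t$ between $x_{<\ell}$ and $S_\ell$. For every $\xi\in\mathbb F_q^{U_\ell}$ and every test $\psi$,*
$$\Big|\mathbb E\big[\chi(\langle\xi,y_\ell\rangle)\,\psi(\Pi)\big]\Big|\le2^{(2t+\lambda m_\ell)/B}\,(\theta+1/q)^{|\xi|}. \tag{2}$$
*Consequently, if $\ell<c$, then level $\ell+1$ is $(\lambda+8C,\ \theta+1/q)$-hiding.*

*Proof.* Let $\beta$ be the left side of (2). Write $a=x_{<\ell}$ and $x=x_\ell$. Split the expectation over transcripts, factor each indicator as $f_\pi(a)g_\pi(S_\ell)$, and use $|\psi(\pi)f_\pi(a)|\le1$. For some $\pi$, this gives
$$\beta\le2^t\,\mathbb E_a\Big|\mathbb E_x\big[\chi(\langle\xi,y_\ell\rangle)\,g_\pi(x,\Pi_{\ell,x}(a))\big]\Big|.$$
Let $x'$ be an independent copy of $x$, and put
$$\eta(u,j)=\xi(u)\big(x(u,j)-x'(u,j)\big).$$
By Cauchy–Schwarz and the definition of $y_\ell$,
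$$\beta^2\le4^t\,\mathbb E_{x,x'}\Big|\mathbb E_a\big[\chi(\langle\eta,y_{\ell-1}\rangle)\,g_\pi(x,\Pi_{\ell,x}(a))\,g_\pi(x',\Pi_{\ell,x'}(a))\big]\Big|.$$
For fixed $x,x'$, the product of the two $g_\pi$ factors is a test of $(\Pi_{\ell,x},\Pi_{\ell,x'})$. So (1) bounds the inner absolute value by $2^{\lambda m_\ell}\theta^{|\eta|}$.

There are $B|\xi|$ coordinates $(u,j)$ with $\xi(u)\ne0$. At each of them, $\eta$ vanishes independently with probability $1/q$. At all other coordinates it is zero. Therefore
$$\mathbb E_{x,x'}\,\theta^{|\eta|}=\big(1/q+(1-1/q)\theta\big)^{B|\xi|}\le(\theta+1/q)^{B|\xi|}.$$
Since $\beta\le1$ and $B\ge2$,
$$\beta^B\le\beta^2\le2^{2t+\lambda m_\ell}(\theta+1/q)^{B|\xi|}.$$
Taking $B$-th roots proves (2).

For the last assertion, fix two values $x,x'$ of $x_{\ell+1}$. Running their protocols one after the other is a single protocol between $x_{<\ell}$ and $S_\ell$, of cost at most $4Cm_\ell$. Substitute this cost into (2) and use $m_\ell/B=m_{\ell+1}$. ∎

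**Removing the advice.**

**Lemma B.3.** *Suppose level 1 is $(\lambda,\theta)$-hiding for every $h$. On a uniform query, the protocol succeeds with probability at most*
$$\log_2\!\Big(1+\theta+\frac{c+1}{q}\Big)+\frac{A+D}{B},\qquad\text{where } D=\lambda+8C(c-1)+4C(T+1).$$

*Proof.* Fix $h$. By Lemma B.2, level $c$ is $(\lambda+8C(c-1),\ \theta+(c-1)/q)$-hiding.

Run the final protocols for all $B$ queries, at total cost at most $2C(T+1)B$. Let $R_h\in\mathbb F_q^B$ be their answers, and let $e=y_c-R_h$. Apply (2) with the test $\chi(-\langle\xi,R_h\rangle)$. As $m_c=B$, this gives
$$\big|\mathbb E\,\chi(\langle\xi,e\rangle)\big|\le2^D(\theta+c/q)^{|\xi|}.$$

Put $\rho=\theta+(c+1)/q$. For $J\subseteq[B]$, let $\xi$ be uniform among the vectors that vanish outside $J$. Orthogonality of characters yields
$$\Pr[e_J=0]=\mathbb E_\xi\,\mathbb E\,\chi(\langle\xi,e\rangle)\le2^D\rho^{|J|}.$$
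Let $Z_h$ be the number of zero coordinates of $e$. Since $2^{Z_h}=\sum_J\mathbf 1[e_J=0]$, we obtain
$$\mathbb E\,2^{Z_h}\le2^D(1+\rho)^B.$$

Let $Z$ be the number of queries answered correctly with the true advice. On every input, $2^Z\le\sum_h2^{Z_h}$. Jensen's inequality now gives
$$\mathbb EZ\le\log_2\mathbb E\,2^Z\le A+D+B\log_2(1+\rho).$$
The success probability is $\mathbb EZ/B$. ∎

**The lower bound.** For nested summation, $y_0$ is uniform and $\Pi_{1,x}$ is empty. The left side of (1) at level 1 therefore vanishes whenever $\eta\ne0$, so level 1 is $(0,0)$-hiding.

Apply Lemmas B.1 and B.3 with $A=(c+1)C$. Then $A+D=(9c+4T-3)C$. The inequality $\log_2(1+\rho)\le3\rho/2$ gives the stated probability bound.

If $q\ge6(c+1)$, success probability $1/2$ forces $C\ge B/(36c+16T)$. Finally, $B\ge(N/3)^{1/(c+1)}\ge N^{1/(c+1)}/2$. ∎

### B.2 Proof of Theorem 3.1

**Labels and registers.** Give the token $x_0(v)$ the label $(0,v)$. For $\ell\ge1$, give the token $x_\ell(u,j)$ the label $(\ell,u)$. The query token receives a label of its own. Encode distinct labels as distinct integers in $[N]$.

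Every token keeps its symbol, position and label, together with a register in $\{0,\dots,q-1\}$. The register is initially $x_0(v)$ in segment 0 and zero elsewhere.

**Summing by attention.** A token with label $b$ has key $(b^2,b,1)$. A token seeking label $a$ uses the query $\Gamma(-1,2a,-a^2)$, which gives the score $-\Gamma(a-b)^2$. The usual attention scaling is absorbed into the query. The values are the registers.

Matching tokens have unnormalized weight 1. All other tokens together have weight at most $Ne^{-\Gamma}$. If a match exists, the output is therefore within $qNe^{-\Gamma}$ of the mean matching register.

The number of matches below is always known, and is either 1 or $B$. Take $\Gamma=\lceil\ln(8NBq)\rceil$. Multiplying the output by the number of matches gives the sum of their registers with error at most $1/8$. Fixed-point arithmetic with $O(\log(Nq))$ bits makes the additional error smaller than $1/8$. The position-wise map then recovers the exact sum by rounding and reduces it modulo $q$.

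Three more key coordinates and one more value coordinate allow the same head to look up the symbol at a given position. The query selects which kind of access is made.

**The construction with $c+1$ caches.** In layer $\ell\le c$, the token $x_\ell(v)$ seeks label $(\ell-1,v)$. All tokens with this label precede it, and by induction their registers sum to $y_{\ell-1}(v)$ modulo $q$. It sets its register to $x_\ell(v)y_{\ell-1}(v)\bmod q$. Tokens outside segment $\ell$ ignore this layer.

The registers labelled $(\ell,u)$ now sum to $y_\ell(u)$, which continues the induction. In layer $c+1$, the query token seeks label $(c,i)$ and obtains $y_c(i)$.

**The construction with $c$ caches.** Run the first $c-1$ layers as above, and then write cache $c$. This cache contains all input symbols and the final registers of segment $c-1$.

For each $j\in[B]$, the query token uses one layer to look up $x_c(i,j)$ by position. It uses another to obtain $y_{c-1}(i,j)$ by label, and adds the product to a running sum. These $2B$ layers all use the keys and values of cache $c$. ∎

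### B.3 Proof of Theorem 3.3

**The task.** Use nested summation with $k=c-1$ levels, an even $B$ and a fixed prime $q\ge4c$. Put $\delta=1/(4r)$ and $P=B/\delta^2$.

Replace segment 0 by tables $z_r,z_{r-1},\dots,z_1$, listed in this order. Table $z_j$ is indexed by $U_0\times[P]^{j-1}$. Its entries lie in $[P]$ for $j<r$, and in $\mathbb F_q$ for $j=r$. For $v\in U_0$, define
$$p_j=z_j(v,p_1,\dots,p_{j-1})\quad(j<r),\qquad y_0(v)=z_r(v,p_1,\dots,p_{r-1}).$$
The rest of the task is unchanged, with $x_0=(z_r,\dots,z_1)$. For fixed $c$ and $r$, its length is $N=\Theta(B^{c+r-1})$.

**The upper bound.** Each token $x_1(v)$ obtains $y_0(v)$ by $r$ positional lookups in the first cache and stores $x_1(v)y_0(v)$. The remaining $c-1$ layers proceed as in Appendix B.2. This is the layout $(r,1,\dots,1)$.

**The shifted simulation.** Consider a decoder with layout $(g_1,\dots,g_c)$ and $g_1<r$. It has no recurrent steps, so no advice is needed, and its first cache contains only tokens and positions.

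Let $\Pi_{1,x}(x_0)$ record the reads made by segment 1 before the second write, when $x_1=x$. For each read, it lists the scan state at the end of segment 0. Then $S_1=(x_1,\Pi_{1,x_1})$ determines the entries of segment 1 in caches 1 and 2.

The induction of Lemma B.1 now applies with the invariant that $S_\ell$ determines segment $\ell$ at write $\ell+1$. Indeed, before that write, segment $\ell$ reads only caches $1,\dots,\ell$, and $S_{\ell-1}$ determines the entries of segment $\ell-1$ in those caches. In particular, $S_k$ determines the entries of segment $k$ in all $c$ caches. The communication costs are unchanged. It remains to show that level 1 is hiding.

**The first level is hiding.** A *$j$-pass algorithm of size $s$* applies $j$ scans of size $s$ to its input. It may choose each scan using all earlier results, and it outputs a test $\psi$ of the results.

For $0\le j<r$, let $Y_j$ be the vector that assigns to each index of $z_{r-j}$ the field element reached by following the pointers from that index. We claim that, for every $s$, every $\eta$ and every $j$-pass algorithm of size $s$ on uniform tables $(z_r,\dots,z_{r-j})$,
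$$\big|\mathbb E[\chi(\langle\eta,Y_j\rangle)\,\psi]\big|\le2^{js/B}\big((j+1)\delta\big)^{|\eta|}. \tag{3}$$

For $j=0$, the test is constant and $Y_0=z_r$ is uniform, so (3) holds.

Let $j\ge1$. Write $z=z_{r-j}$, and let $w$ denote the preceding tables. The state of the first pass on reaching $z$ is a function of $w$ alone. For $\alpha\in\{0,1\}^s$, let $\psi_\alpha(w,z)$ be the output when that state is replaced by $\alpha$. If $\beta$ denotes the left side of (3), Jensen's inequality and nonnegativity give
$$\beta^B\le\sum_{\alpha}\mathbb E_w\Big|\mathbb E_z\big[\chi(\langle\eta,Y_j\rangle)\,\psi_\alpha(w,z)\big]\Big|^B.$$

Expand the even power using independent copies $z^1,\dots,z^B$, conjugating half of the factors. The characters multiply to $\chi(\langle\eta',Y_{j-1}\rangle)$, where
$$\eta'(v,p)=\eta(v)\sum_{b=1}^B(-1)^b\,\mathbf 1[z^b(v)=p].$$

Fix $\alpha$ and the copies. The first pass of each copy no longer depends on $w$. Running the remaining passes of all copies in parallel is a $(j-1)$-pass algorithm of size $Bs$ on $w$. Put $\theta=j\delta\le1$. The induction hypothesis gives
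$$\beta^B\le2^s\cdot2^{(j-1)s}\,\mathbb E\,\theta^{|\eta'|}.$$

For each $v$ with $\eta(v)\ne0$, let $R_v$ count the draws among $z^1(v),\dots,z^B(v)$ that repeat an earlier value. At least $B-2R_v$ values occur exactly once, and each of them gives a nonzero coordinate of $\eta'$. Conditioned on the previous draws, a draw is a repeat with probability at most $B/P=\delta^2$. Since $\theta\ge\delta$,
$$\mathbb E\,\theta^{B-2R_v}\le\theta^B\big(1+\delta^2/\theta^2\big)^B\le(\theta+\delta)^B.$$
The draws for different $v$ are independent. Hence $\beta^B\le2^{js}(\theta+\delta)^{B|\eta|}$, which proves (3).

For fixed $x,x'$, the pair $(\Pi_{1,x},\Pi_{1,x'})$ is computed by an $(r-1)$-pass algorithm of size $2Cm_0$ on $x_0$. Each pass runs the scans of one read for all $m_0$ positions of both copies of segment 1. Now $Y_{r-1}=y_0$, $m_0/B=m_1$ and $r\delta=1/4$. So (3) shows that level 1 is $(2rC,\,1/4)$-hiding.

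**The lower bound.** Apply Lemma B.3 with $k$ levels and $A=T=0$. Since $(k+1)/q\le1/4$, the success probability is at most
$$\log_2(3/2)+\frac{(2r+8k)C}{B}.$$
As $\log_2(3/2)<3/5$, success probability $2/3$ requires
$$C\ge\frac{B}{15(2r+8k)}=\Omega\big(N^{1/(c+r-1)}\big).\qquad∎$$
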